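\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Fock}{\mathcal{F}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Strongly Pseudo-Independent Sign Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every large $N$ we give a formula for a family of symmetric $N\times N$ sign matrices, whose number tends to infinity with $N$. After division by $\sqrt N$, these matrices and their entrywise products jointly converge strongly to free semicircular variables: every fixed polynomial in them has the free limiting trace and the free limiting operator norm. The same holds for any fixed number of centered orthonormal functions applied entrywise to the family. Thus a single deterministic table of bits serves all entry distributions at once. Neither the construction nor the proof uses random matrices. The result is asymptotic, and the sizes involved are far beyond practical reach.
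\end{abstract}

\section{Introduction}
A large symmetric matrix of independent signs has an approximately semicircular spectrum \cite{wigner}. Several independent matrices of this kind are asymptotically free \cite{voiculescu,dykema}, which determines the limiting eigenvalue distribution of every self-adjoint polynomial in them. Moreover, no eigenvalue of such a polynomial stays away from the support of the limit. This last property is called \emph{strong convergence}. It was proved for Gaussian entries by Haagerup and Thorbj{\o}rnsen \cite{ht}, and for general Wigner matrices by Anderson \cite{anderson}.

A simulation of such matrices takes its bits from a deterministic generator, and one would like a generator for which these laws are theorems. Soloveychik, Xiang, and Tarokh \cite{sxt} built circulant sign matrices with a semicircular limit from Golomb sequences; see Chan \cite{chan} for a corrected proof. Soloveychik and Tarokh \cite{st} then studied the mixed moments of two such matrices, averaged over the seeds. Circulant matrices commute, so they can imitate classical independence but not the freeness of independent Wigner matrices. In addition, limits of moments do not detect outlying eigenvalues.

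Outliers have been the main obstacle to explicit constructions. O'Donnell and Wu \cite{ow} and Wang, Lau, and Zhou \cite{wlz} turn probabilistic proofs into deterministic polynomial time algorithms. Writing down a strongly convergent model of free variables is a different problem. It is posed in Magee's survey \cite[Sec.~2.2]{magee} for unitary matrices with unrestricted entries. Shou and Gorshkov \cite{sg} record it as open, and circumvent it in their application by damping the outliers.

A substitute for independent bits must satisfy two further requirements. The entries have to be signs, and rounding a unitary model does not in general preserve operator norms. The matrices also have to remain random-looking when they are combined \emph{entry by entry}, since this is how a simulation turns bits into Gaussian or Bernoulli variables.

In this article we construct a family that meets all these requirements (Theorem \ref{thm:main}). For every large $N$ we define a symmetric table of strings of $r(N)$ bits, with $r(N)\to\infty$. Any fixed number of centered orthonormal functions of these strings yield matrices that converge strongly to free semicircular variables. The functions may depend on $N$ arbitrarily. An intermediate result, Proposition \ref{prop:perm}, gives explicit strongly convergent representations of the free group by signed permutation matrices.

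Several ingredients have precedents. Removing outliers by signing the edges of a graph is the approach of \cite{bl,ow}; we put anticommuting operators in place of random signs. Anticommutation alone does not suffice, since matrices with fermionic entries fail to converge strongly \cite{shl}. We therefore use many anticommuting families of widely separated sizes and exchange them for free variables in stages. Separated tensor factors are used in a similar spirit in \cite{mt}. Other borrowed devices are credited where they appear.

Section \ref{sec:not} fixes the notation and Section \ref{sec:con} gives the construction. Section \ref{sec:perm} treats the signed permutation matrices, and Section \ref{sec:main} proves the main theorem. Section \ref{sec:size} discusses size and complexity, and Section \ref{sec:conc} concludes.

\section{Notation}\label{sec:not}
We write $[q]=\{0,\dots,q-1\}$. The normalized trace is $\tr$ and the operator norm is $\|\cdot\|$. Let $F$ be the free group on $a_1,a_2$, with word length $|g|$. The left regular representation of a group is denoted by $\lambda$. A \emph{group polynomial} of degree at most $\ell$ and size $D$ is a sum $P=\sum_{|g|\le\ell}c_g\otimes g$ with complex $D\times D$ matrices $c_g$. For a representation $\sigma$ we put $\sigma(P)=\sum c_g\otimes\sigma(g)$. Note that $\|c_g\|\le\|\lambda(P)\|$.

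The Fock space $\Fock$ has an orthonormal basis of finite words in the letters $1,\dots,d$, including the empty word $\varnothing$. Let $l_i$ prepend the letter $i$. The \emph{free semicircular variables} are $\s_i=l_i+l_i^*$, with the state $\tau=\langle\,\cdot\,\varnothing,\varnothing\rangle$. We use two standard facts.
\begin{itemize}
\item[(F1)] The vector $\varnothing$ is cyclic for $\s_1,\dots,\s_d$, and $\tau$ is a faithful trace on the $C^*$-algebra they generate \cite{vdn}.
\item[(F2)] If $U_i^*U_j=\delta_{ij}I$ for all $i,j\le d$, then $l_i\mapsto U_i$ extends to a $*$-homomorphism \cite{pimsner}.
\end{itemize}

\begin{definition}
Symmetric $N\times N$ matrices $A=(A_1,\dots,A_d)$ \emph{converge strongly} to $\s$ if, for every noncommutative polynomial $p$,
\[
\tr p(A)\to\tau(p(\s))\quad\text{and}\quad\|p(A)\|\to\|p(\s)\|,\qquad N\to\infty.
\]
\end{definition}

\begin{definition}
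Let $\T_N$ be symmetric $N\times N$ tables with entries in $GF(2)^{r(N)}$, where $r(N)\to\infty$. Consider real functions $f_1,\dots,f_d$ on $GF(2)^{r(N)}$, possibly depending on $N$, which have mean zero and are orthonormal for the uniform measure. The tables are \emph{strongly pseudo-independent} if, for every fixed $d$ and every such choice, the matrices $N^{-1/2}f_i(\T_N)$ converge strongly to $\s$. Here $f_i$ is applied entrywise.
\end{definition}

\section{The Pseudo-Random Construction}\label{sec:con}
\subsection{Graphs Without Short Cycles}
By Sanov's theorem \cite{sanov} we may take
\[
a_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad a_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.
\]
Let $X(m)$ consist of the $16^{m-1}$ matrices of size $2\times2$ over $\mathbb Z/2^m$ that are congruent to $I$ modulo $2$, ordered lexicographically. The group $F$ acts on $X(m)$ by left multiplication. We view $X(m)$ as a graph with an edge $(x,i)$ from $x$ to $a_ix$. Such congruence graphs are also used in \cite{sg}.

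\begin{lemma}\label{lem:girth}
If $0<|g|\le m/2$, then $g$ fixes no point of $X(m)$.
\end{lemma}
\begin{proof}
Each $a_i^{\pm1}-I$ has maximal absolute row sum $2$. Hence the entries of the nonzero integer matrix $g-I$ have absolute value at most $3^{|g|}-1<2^m$. The claim follows because the elements of $X(m)$ are invertible.
\end{proof}

\subsection{Registers and Parities}
Fix an integer $n\ge1$ and put
\[
m_0=32^n,\qquad S=2|X(m_0)|,\qquad T=2|X(n)|,\qquad m_\nu=S^{\nu+1}\quad(1\le\nu\le nS).
\]
Let $X=X(m_{nS})$. Number the edges of $X(m_0)$ from $1$ to $S$, sorting first by their reductions modulo $2^n$ and then lexicographically. The \emph{color} of an edge of $X$ is the number of its reduction modulo $2^{m_0}$. The colors split into $T$ consecutive \emph{bands}, one for each edge of $X(n)$.

Register $\nu$ is a string of bits indexed by $X(m_\nu)$. Color $s$ owns the $n$ registers $(s-1)n+1,\dots,sn$. The set of states is
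\[
Y_n=X\times\prod_{\nu=1}^{nS}GF(2)^{X(m_\nu)}.
\]
The generator $a_i$ acts on a state with first coordinate $x$ as follows.
\begin{enumerate}
\item In each register $\nu$ owned by the color of $(x,i)$, output the parity of the bits preceding position $x\bmod 2^{m_\nu}$, and flip the bit at that position.
\item Replace $x$ by $a_ix$.
\end{enumerate}
Adding the $n$ output bits to an accumulator makes $a_i$ a permutation of $Y_n\times GF(2)^n$. The resulting action of $F$ has the form $g(y,c)=(gy,c+\kappa(g,y))$. Each character $\chi$ of $GF(2)^n$ therefore gives a representation by signed permutation matrices,
\begin{equation}
\pi_\chi(g)\delta_y=\chi(\kappa(g,y))\,\delta_{gy}.
\end{equation}

\subsection{The Table}
For $r\ge1$ put $n=2^{150r}$, $q=16^r$, and $M=8^r$. Given a large $N$, let $r=r(N)$ be the largest integer with $2^rq^5|Y_n|<N$. Define integers $h$, $L$, and $N_+$ by
\[
2^{r+h}q^5<N\le2^{r+h+1}q^5,\qquad L=\lceil N/(2^hq^5)\rceil,\qquad N_+=2^hq^5L.
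\]
Then $2^r<L\le2^{r+1}$. Also $2^h\ge|Y_n|$, since $|Y_n|$ is a power of $2$.

Build the fields $\K=GF(q)$ and $V=GF(2^h)$ from any primitive binary polynomials, so that their elements are bit strings. Identify $\K$ with $[q]$ by binary notation, with the field unit corresponding to the integer $1$. Let $\eta$ be a primitive element of $\K$, and let $\Omega\subset\K$ be the subfield of order $2^r$.

For $v,v'\in V$, let $\langle v,v'\rangle\in\K$ consist of the first $4r$ bits of $vv'$. Let $F$ act on $V$ through the first $\log_2|Y_n|$ bits, read as a state. Let $\bar\kappa(g,v)\in\K$ consist of the first $4r$ bits of the corresponding value of $\kappa$.

Rows and columns are indexed by the $N_+$ tuples
\[
x=(j,\alpha,\beta,v),\qquad j=(j_1,j_2,j_3,j_4)\in\K^3\times[L],\quad\alpha,\beta\in\K,\quad v\in V.
\]
For $j_1\ne j_1'$ define $t_{jj'}=j_2+j_2'+\mathbf 1(j_1<j_1')\in\K$. Since $t_{jj'}+t_{j'j}=1$, exactly one of these two elements is even as an integer. Call $(j,j')$ an \emph{arc} if $t_{jj'}$ is even. Number the arcs lexicographically from $0$, and give arc number $b$ the element $g_{jj'}=a_1^ba_2a_1^{-b}$. These elements freely generate a subgroup of $F$, and their lengths are at most $2(q^3L)^2\le2^{26r+3}$.

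Define a symmetric $\K$-valued array $\Phi_0$ by
\begin{align}
\Phi_0(x,x')&=(j_1+j_1')\big(\alpha+\alpha'+t_{jj'}\beta+t_{j'j}\beta'+\langle v,g_{jj'}v'\rangle+\bar\kappa(g_{jj'},v')\big)&&\text{on arcs},\label{eq:arc}\\
\Phi_0(x,x')&=j_2j_2'+j_3j_3'+\alpha\alpha'+\beta\beta'+\langle v,v'\rangle&&\text{if }j_1=j_1'.\label{eq:fill}
\end{align}
The matrices arising from (\ref{eq:arc}) have a common kernel, which we remove by changing a few entries. Call $(x,x')$ \emph{special} if $j_3'=(j_3+1)\bmod M$ as integers. Since $M\ge3$, the pair $(x',x)$ is then not special. For special pairs put
\begin{equation}\label{eq:special}
\Phi(x,x')=\Phi(x',x)=j_1j_1'+j_2j_2'+\eta^{L\lfloor j_3/M\rfloor+j_4}\alpha'+\beta\beta'+\langle v,v'\rangle,
\end{equation}
and put $\Phi=\Phi_0$ elsewhere.

Finally, order the indices with $j_4$ as the most significant coordinate and keep the first $N$. Fix a basis $\omega_1,\dots,\omega_r$ of $\Omega$ over $GF(2)$, and set
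\begin{equation}\label{eq:table}
\T_N(x,x')=\big(\mathrm{Tr}_{\K/GF(2)}(\omega_i\Phi(x,x'))\big)_{i=1}^r .
\end{equation}

\section{Signed Permutations Without Outliers}\label{sec:perm}
\subsection{Anticommuting Operators}
The next inequality takes the place of a concentration bound for random signs. Its proof iterates the device of bounding an odd fermionic operator by an anticommutator, which is due to Bell \cite{bell}; see also Christiansen \cite{chr}.

Call a finite family $(b_\alpha)$ of rectangular matrices \emph{admissible} if $\sum b_\alpha^*b_\alpha\le I$ and $\sum b_\alpha b_\alpha^*\le I$. Admissibility is preserved by taking adjoints, by tensoring with an identity, and by multiplying on either side by a fixed contraction.

\begin{lemma}\label{lem:khin}
Let $\gamma_\alpha$ be self-adjoint operators with $\gamma_\alpha\gamma_\beta+\gamma_\beta\gamma_\alpha=2\delta_{\alpha\beta}I$. Every admissible family of $D\times D$ matrices satisfies
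\[
\Big\|\sum_\alpha b_\alpha\otimes\gamma_\alpha\Big\|\le8\log_2(2D).
\]
\end{lemma}
\begin{proof}
A \emph{chain} of length $k$ is a function $f(\alpha_1,\dots,\alpha_k)=u^*b^1_{\alpha_1}\cdots b^k_{\alpha_k}v$. Here the families $b^i$ are admissible, of arbitrary compatible sizes, and $u,v$ are vectors of norm at most $1$.

Equating two indices of a chain and summing over them gives a chain of length $k-2$. Indeed, for any matrix $G$,
\[
\sum_\alpha b_\alpha G b'_\alpha=\mathrm{row}(b_\alpha)\,(I\otimes G)\,\mathrm{col}(b'_\alpha),
\]
and the row and the column are contractions.

For an ordering $\pi$ of the $k$ positions, put $[f]_\pi=\sum f(\alpha_1,\dots,\alpha_k)\gamma_{\alpha_{\pi(1)}}\cdots\gamma_{\alpha_{\pi(k)}}$. Let $w_j$ be the supremum of $\|[f]_\pi\|$ over all chains of length $2j$ and all orderings. It is finite because $|f|\le1$, and $w_0=1$. Exchanging two adjacent factors $\gamma$ changes the sign and adds twice an expression of length $2j-2$. So if $\pi'$ arises from $\pi$ by $e$ such exchanges, then
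\begin{equation}\label{eq:swap}
\|[f]_\pi-(-1)^e[f]_{\pi'}\|\le2e\,w_{j-1}.
\end{equation}

A \emph{column of length $j$} is an operator $\Xi=H_1\cdots H_j(v\otimes I)$, where $H_i=\sum b^i_\alpha\otimes\gamma_\alpha$. Let $x_p$ be its operator entries. Then $\Xi^*\Xi=\sum_px_p^*x_p$ equals $[f]_{\rm id}$ for a chain of length $2j$, so $\|\Xi\|^2\le w_j$. The sum $\sum_px_px_p^*$ comes from the same chain with its two groups of $j$ factors $\gamma$ interchanged, which takes $j^2$ exchanges. For odd $j$, inequality (\ref{eq:swap}) gives
\begin{equation}\label{eq:odd}
\|\Xi\|^2\le\Big\|\sum_p(x_p^*x_p+x_px_p^*)\Big\|\le2j^2w_{j-1}.
\end{equation}

Now let $f$ be any chain of length $2j$. By (\ref{eq:swap}), $\|[f]_\pi\|\le\|[f]_{\rm id}\|+4j^2w_{j-1}$. Moreover, $[f]_{\rm id}=\Xi_1^*\Xi_2$ with columns of any two lengths adding up to $2j$. For odd $j$ take both lengths equal to $j$, which gives $w_j\le6j^2w_{j-1}$. For even $j$ take the lengths $j-1$ and $j+1$, and apply (\ref{eq:odd}) to the longer column:
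\[
w_j\le\sqrt{2(j+1)^2w_{j-1}w_j}+4j^2w_{j-1}\le\tfrac12w_j+\big((j+1)^2+4j^2\big)w_{j-1}.
\]
In both cases $w_j\le16j^2w_{j-1}$, and hence $w_j\le(4j)^{2j}$.

For $H=\sum b_\alpha\otimes\gamma_\alpha$, each entry of the $D\times D$ operator matrix $(H^*H)^j$ has norm at most $w_j$. Thus $\|H\|\le4jD^{1/(2j)}$. Take $j=\lceil\frac12\log_2(2D)\rceil$.
\end{proof}

\subsection{The Norm Bound}
\begin{prop}\label{prop:perm}
For all sufficiently large $n$, every nontrivial character $\chi$ of $GF(2)^n$, and every group polynomial $P_0$ of degree at most $n^{1/5}$ and size $D\le n$,
\[
\|\pi_\chi(P_0)\|\le(1+2n^{-1/2})\,\|\lambda(P_0)\|.
\]
\end{prop}
\begin{proof}
Normalize $P=P_0^*P_0=\sum c_g\otimes g$ so that $\|\lambda(P)\|=1$. Put
\[
\ell=\lfloor2n^{1/5}\rfloor,\qquad\Lambda=2\cdot3^\ell,\qquad\theta=1+n^{-1/2},\qquad k=nT.
\]
Then $P$ has degree at most $\ell$, and $\sum\|c_g\|\le\Lambda$. For large $n$ we have $k\ell\le m_0/2$, and $m_0=O(\log S)$. All asymptotic estimates below are uniform in every datum other than $n$.

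A \emph{labeling} assigns to each edge $e$ of $X$ a unitary $u_e$ on a fixed Hilbert space. It defines a representation by $\sigma(a_i)(\delta_x\otimes\xi)=\delta_{a_ix}\otimes u_{(x,i)}\xi$. For $y\in X(m)$, let $\Pi_y$ be the projection onto the points of $X$ that reduce to $y$. Then $\sigma(g)\Pi_y=\Pi_{gy}\sigma(g)$.

\emph{Step 1: outliers are spread out.} For any labeling, let $Q$ be the spectral projection of $\sigma(P)$ for $[\theta,\infty)$. We claim that
\begin{equation}\label{eq:spread}
\|\Pi_yQ\|\le\exp(-mn^{-3/4}),\qquad y\in X(m),\quad n\le m\le m_{nS}.
\end{equation}
This is a simple instance of delocalization on graphs of large girth; compare \cite{brl}. Let $j=\lfloor m/(2\ell)\rfloor$. By Lemma \ref{lem:girth}, only the identity term of $P^j$ contributes to $\Pi_y\sigma(P)^j\Pi_y$, so this operator has norm at most $1$. Since $Q\le\theta^{-j}\sigma(P)^j$, we get $\|\Pi_yQ\|\le\theta^{-j/2}$. This implies (\ref{eq:spread}) for large $n$.

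\emph{Step 2: interpolation.} The character $\chi$ reads a nonempty set of output positions. On a register whose output is not read, the group acts by commuting bit flips. Diagonalizing these splits $\pi_\chi$ into a direct sum, and we fix one summand.

On the space $K_\nu$ of a register whose output is read, the flip at position $y$ carries the sign of the preceding parity. These operators $\gamma^\nu_y$ are the Jordan--Wigner operators, and for fixed $\nu$ they satisfy the relations of Lemma \ref{lem:khin}. Our summand thus labels an edge $(x,i)$ of color $s$ by a fixed sign times $\prod_\nu\gamma^\nu_{x\bmod2^{m_\nu}}$. The product is over the read registers of color $s$, and it is nonempty. From now on, only read registers are considered.

Let $\Gamma$ be the free group on $z_1,\dots,z_S$. For $0\le t\le T$, define $\sigma_t$ by keeping the labels in the first $t$ bands, and replacing the product of the $\gamma$'s by $\lambda(z_s)$ on every later color $s$. All fixed signs are kept. Put $\mu_t=\|\sigma_t(P)\|$. We need to bound $\mu_T$.

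A nonempty reduced word in $F$ traces a non-backtracking path in $X(m_0)$, which spells a nonempty reduced word in $\Gamma$. So $F$ acts freely on $X\times\Gamma$ under $\sigma_0$. Hence $\sigma_0$ is a multiple of $\lambda$, and $\mu_0=1$. We will show that
\begin{equation}\label{eq:step}
\mu_t\le\max\{\theta^2,\;2^{1/k}\mu_{t-1}\},\qquad1\le t\le T.
\end{equation}
It follows that $\mu_T\le2^{1/n}\theta^2$, and taking square roots proves the proposition.

Fix $t$, write $H=\sigma_t(P)$ and $\mu=\mu_t\le\Lambda$, and assume $\mu\ge\theta^2$. The registers of later bands are not acted upon, and we discard them. Let $K_<$ be the tensor product of the registers of earlier bands, and $K_=$ that of band $t$.

\emph{Step 3: a localized test vector.} There is a unit vector $\xi$, supported over the ball $\mathcal B$ of radius $S$ about the identity in $\Gamma$, such that
\begin{equation}\label{eq:test}
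\langle H\xi,\xi\rangle\ge\mu-2\Lambda\ell/S.
\end{equation}
This is the operator norm localization property of trees \cite{ctwy}, and we recall the proof. Fix an end of the Cayley tree of $\Gamma$ with edges $w\sim z_sw$. Set $\rho_v(w)=S^{-1/2}$ if $v$ is one of the first $S$ vertices on the ray from $w$ to that end, and $\rho_v(w)=0$ otherwise. Then
\[
\sum_v\rho_v(w)^2=1,\qquad 1-\mathrm{dist}(w,w')/S\le\sum_v\rho_v(w)\rho_v(w')\le1.
\]
Each $\sigma_t(g)$ permutes the subspaces indexed by $X\times\Gamma$, moving the $\Gamma$ coordinate by at most $|g|$. Therefore $\|H-\sum_v\rho_vH\rho_v\|\le\Lambda\ell/S$. Choose a unit vector $\xi_0$ with $\langle H\xi_0,\xi_0\rangle>\mu-\Lambda\ell/S$. Some $\rho_v\xi_0$, once normalized, satisfies (\ref{eq:test}). Right translations commute with $H$, and one of them moves its support into $\mathcal B$.

Since $0\le H\le\mu$, we also have $\|(\mu-H)\xi\|^2\le2\Lambda^2\ell/S$.

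\emph{Step 4: erasing one band.} Let $\sigma^\circ$ be obtained from $\sigma_t$ by omitting the $\gamma$'s of band $t$. Put $H^\circ=\sigma^\circ(P)$, and let $Q^\circ$ be its spectral projection for $[\theta,\infty)$. Both operators act trivially on $K_=$.

Apply (\ref{eq:spread}) to $\sigma_t$ and use $\mu-\theta\ge n^{-1/2}$. For $y\in X(n)$ this gives
\[
\|\Pi_y\xi\|\le e^{-n^{1/4}}+\sqrt n\,\|(\mu-H)\xi\|.
\]
Band $t$ lies over a single edge of $X(n)$. The path of a word of length at most $\ell$ crosses that edge for at most $\ell$ starting points in $X(n)$. Since $\Lambda=e^{O(n^{1/5})}$, we obtain
\[
\|(H-H^\circ)\xi\|\le2\Lambda\ell\max_y\|\Pi_y\xi\|=o(n^{-1/2}).
\]
Thus $\|(\mu-H^\circ)\xi\|=o(n^{-1/2})$, and so $\|\xi-Q^\circ\xi\|=o(1)$.

Define the finite-dimensional space
\[
\mathcal V=Q^\circ\big(\C^D\otimes\ell^2(X)\otimes K_<\otimes\ell^2(\mathcal B)\big),
\]
and let $R$ be the projection onto $\mathcal V\otimes K_=$. Then $R\le Q^\circ$, and $Q^\circ\xi$ lies in the range of $R$. Jensen's inequality and (\ref{eq:test}) yield
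\begin{equation}\label{eq:lower}
\|RH^kR\|\ge\langle H\xi,\xi\rangle^k-2\mu^k\|\xi-Q^\circ\xi\|=(1-o(1))\mu^k.
\end{equation}

\emph{Step 5: paths that avoid the band.} Write $P^k=\sum_g\tilde c_g\otimes g$, so that $\sum\|\tilde c_g\|\le\Lambda^k$. Then
\[
H^k=\sum_{|g|\le k\ell}\ \sum_{x\in X(m_0)}\tilde c_g\otimes\sigma_t(g)\Pi_x.
\]
By Lemma \ref{lem:girth}, the path of $g$ from $x$ uses each color at most once. Call $(g,x)$ \emph{active} if this path uses a color of band $t$.

The inactive terms are unchanged when $\sigma_t$ is replaced by $\sigma_{t-1}$. Conjugate $\sigma_{t-1}(P)^k$ by the characters of $\Gamma$ that send the generators of band $t$ to arbitrary signs and the other generators to $1$. Averaging over these characters removes exactly the active terms. So the sum of the inactive terms has norm at most $\mu_{t-1}^k$.

\emph{Step 6: paths that meet the band.} Fix an active pair $(g,x)$. Let $s$ be the largest color of band $t$ on its path, and let $\nu$ be the last register of color $s$. The path crosses color $s$ once, along an edge whose tail is $g'x$ for a final segment $g'$ of $g$. Let $\sigma'$ be $\sigma_t$ with all registers numbered $\nu$ or higher omitted from the labels. Since $\gamma^\nu$ commutes with $R$ and with all other factors along the path,
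\[
R\big(\tilde c_g\otimes\sigma_t(g)\Pi_x\big)R=\sum_yb_y\otimes\gamma^\nu_{g'y},\qquad b_y=R\big(\tilde c_g\otimes\sigma'(g)\Pi_y\big)R.
\]
Here $y$ runs over the points of $X(m_\nu)$ above $x$, and the points $g'y$ are distinct.

Put $\epsilon=\|\tilde c_g\|\exp(-m_\nu n^{-3/4})$. Apply (\ref{eq:spread}) to $\sigma^\circ$, recalling that $R\le Q^\circ$ and $\sigma'(g)\Pi_y=\Pi_{gy}\sigma'(g)$. For every vector $w$,
\[
\|b_yw\|\le\epsilon\|\Pi_yRw\|,\qquad\|b_y^*w\|\le\epsilon\|\Pi_{gy}Rw\|.
\]
Hence $(b_y)$ is $\epsilon$ times an admissible family.

The $b_y$ act only on $\mathcal V$ and on registers of band $t$ numbered below $\nu$. The dimension $D_\nu$ of that space satisfies
\[
\log_2D_\nu\le\log_2n+4S^{nS+1}+S\log_2(2S+1)+\sum_{1\le\nu'<\nu}16^{m_{\nu'}}.
\]
Now $m_\nu\ge S^2$, and $m_{\nu'}\le m_\nu/S$ for $\nu'<\nu$. Therefore $\log_2(2D_\nu)\le\exp(O(m_\nu n\log S/S))$. Since $n\log S/S=o(n^{-3/4})$, Lemma \ref{lem:khin} bounds the term by $\|\tilde c_g\|e^{-S}$ for large $n$.

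All the active terms together contribute at most $S\Lambda^ke^{-S}=o(1)$ to $\|RH^kR\|$. With (\ref{eq:lower}) and Step 5, this gives
\[
(1-o(1))\mu^k\le\mu_{t-1}^k+o(1).
\]
As $\mu\ge1$, inequality (\ref{eq:step}) follows.
\end{proof}

By Lemma \ref{lem:girth}, $\tr\pi_\chi(g)=0$ for each fixed $g\ne1$ once $n$ is large. The canonical trace on $C^*_r(F)$ is faithful, so $\liminf\|\pi_\chi(P_0)\|\ge\|\lambda(P_0)\|$ for fixed $P_0$. Thus, for nontrivial $\chi$, the representations $\pi_\chi$ converge strongly to the regular representation in the sense of \cite{magee}.

\section{Strong Pseudo-Independence}\label{sec:main}
Call a tuple $x=(x_1,\dots,x_d)$ of self-adjoint operators \emph{dominated} if $\|p(x)\|\le\|p(\s)\|$ for every polynomial $p$. Call a projection $e$ \emph{isotropic} for $x$ if $e\,p(x)\,e=\tau(p(\s))\,e$ for every $p$. The following lemma accounts both for the special entries and for the deleted indices.

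\begin{lemma}\label{lem:attach}
Let $z$ and $e$ be mutually orthogonal projections on a Hilbert space $\Hil$. Let $x$ be a dominated tuple on $(1-z)\Hil$, extended by zero, for which $e$ is isotropic. Suppose that operators $c_1,\dots,c_d$ and a projection $e'\le z+e$ satisfy
\[
c_i^*c_j=\delta_{ij}z,\qquad ec_i=c_i,\qquad e'c_i=0.
\]
Then the compression of $(x_i+c_i+c_i^*)_{i\le d}$ to $(1-e')\Hil$ is dominated.
\end{lemma}
\begin{proof}
By isotropy and (F1), the map $p(\s)\varnothing\otimes\xi\mapsto p(x)\xi$ identifies $\Fock\otimes e\Hil$ with a reducing subspace of $x$. On it, $x_i$ acts as $\s_i\otimes I$. On the complement of this subspace in $(1-z)\Hil$, the operators $c_i,c_i^*,e'$ vanish and $x$ is dominated. So we may ignore the complement.

Splitting off the last letter of a word gives $\Fock=\C\varnothing\oplus(\Fock\otimes\C^d)$. In this decomposition, $\s_i$ is $\s_i\otimes I$ on the second summand, plus the map from $\varnothing$ to the one-letter word $i$, plus the adjoint of that map. Consequently,
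\[
z\Hil\oplus\Big(\Fock\otimes\bigoplus_ic_i\Hil\Big)\cong\Fock\otimes z\Hil,
\]
and $x_i+c_i+c_i^*$ becomes $\s_i\otimes I$. The whole space is therefore $\Fock\otimes\mathcal N$, where $\mathcal N=(z+e)\Hil\ominus\bigoplus_ic_i\Hil$. By assumption, $e'\Hil\subset\varnothing\otimes\mathcal N$. The same decomposition shows that removing $e'\Hil$ leaves
\[
\Fock\otimes\big((\mathcal N\ominus e'\Hil)\oplus(\C^d\otimes e'\Hil)\big),
\]
on which the compressed operators are again $\s_i\otimes I$.
\end{proof}

\begin{theorem}\label{thm:main}
The tables $\T_N$ defined in (\ref{eq:table}) are strongly pseudo-independent as $N\to\infty$ through all integers.
\end{theorem}
\begin{proof}
Let $\psi(a)=(-1)^{\mathrm{Tr}_{\K/GF(2)}(a)}$. For $\omega\in\Omega^*=\Omega\setminus\{0\}$, let $A^\omega=N_+^{-1/2}\psi(\omega\Phi)$, a matrix on all $N_+$ indices. Expand the functions $f_i$ in characters. Up to the factor $(N_+/N)^{1/2}\to1$, the matrix $N^{-1/2}f_i(\T_N)$ is the leading $N\times N$ corner of
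\[
A_i=\sum_{\omega\in\Omega^*}\hat f_i(\omega)A^\omega,\qquad\text{where}\quad\sum_{\omega\in\Omega^*}\hat f_i(\omega)\hat f_{i'}(\omega)=\delta_{ii'}.
\]

\emph{Step 1: the main part.} Let $B^\omega$ equal $N_+^{-1/2}\psi(\omega\Phi_0)$ where $j_1\ne j_1'$, and zero elsewhere. Let $Z$ be the space of vectors that do not depend on $\alpha$. The functions
\[
\phi_{u,t}(\alpha,\beta)=q^{-1}\psi(u(\alpha+t\beta)),\qquad u\in\K^*,\ t\in\K,
\]
form an orthonormal basis of the functions on $\K^2$ with mean zero in $\alpha$.

For $u\ne0$, the matrix $W_u=2^{-h/2}[\psi(u\langle v,v'\rangle)]_{v,v'}$ is orthogonal. Also, $\pi^u(g)\delta_v=\psi(u\bar\kappa(g,v))\delta_{gv}$ defines a multiple of $\pi_\chi$ for a nontrivial $\chi$. By (\ref{eq:arc}), the block of $B^\omega$ on an arc $(j,j')$ is
\[
(qL)^{-1/2}\,\phi_{u,t}\phi_{u,t+1}^\top\otimes W_u\pi^u(g_{jj'}),\qquad u=\omega(j_1+j_1'),\quad t=t_{jj'}.
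\]
So $B^\omega$ vanishes on $Z$, and on $Z^\perp$ it is a direct sum over $u\in\K^*$.

Fix $u$ and consider the graph with vertices $(j,t)$. An arc $(j,j')$ joins $(j,t_{jj'})$ to $(j',t_{j'j})$ by an edge of \emph{type} $\omega=u/(j_1+j_1')$, provided that $\omega\in\Omega^*$. Two properties of this graph are essential.
\begin{itemize}
\item Each generator $g_{jj'}$ belongs to at most one edge, so different types use different generators.
\item Each vertex has exactly $qL$ neighbors of each type. Indeed, $j_1'$ and $j_2'$ are determined, while $j_3'$ and $j_4'$ are arbitrary.
\end{itemize}
Change the basis by $W_u$ at every vertex with $t$ even. Then the $u$-th summand of $B^\omega$ becomes $(qL)^{-1/2}$ times the adjacency matrix of the edges of type $\omega$, with weights $\pi^u(g_{jj'})^{\pm1}$. In other words, it is $\pi^u$ applied to a group polynomial of size $q^4L\le n$ and degree at most $2^{26r+3}$.

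Put $B_i=\sum_\omega\hat f_i(\omega)B^\omega$. Fix any $b=b(N)\in[L]$, and let $E$ be the projection onto the indices with $j_3<M$ or $j_4=b$. Since $n^{1/5}=2^{30r}$, Proposition \ref{prop:perm} applies to every fixed polynomial in $B_1,\dots,B_d,E$ once $N$ is large. On $Z^\perp$, the norm of such a polynomial is thus at most $1+o(1)$ times its norm with $\lambda$ in place of each $\pi^u$.

\emph{Step 2: the free model.} With $\lambda$ in place of $\pi^u$, the operators act on a cover of the graph above. This cover is a forest, because different edges carry different free generators. Choose a root in each tree and define
\[
U_i\delta_w=(qL)^{-1/2}\sum_{w'\text{ child of }w}\hat f_i(\text{type of }ww')\,\delta_{w'}.
\]
Then $B_i$ becomes $U_i+U_i^*$. Different vertices have disjoint sets of children, and a vertex has at most one parent. Among the neighbors of a given type, a fraction at most $M/q+1/L$ lie in the range of $E$. Hence
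\[
\|U_i^*U_{i'}-\delta_{ii'}I\|\le\frac1{qL},\qquad\|EU_i\|^2\le\frac Mq+\frac1L.
\]

Pass to the $C^*$-algebra of bounded sequences in $N$ modulo sequences tending to zero. There the $U_i$ are isometries with orthogonal ranges, and $EU_i=0$. By (F2), the tuple $(U_i+U_i^*)$ is dominated. Using $U_i^*U_{i'}=\delta_{ii'}I$, any $p(U+U^*)$ reduces to $\tau(p(\s))I$ plus terms that begin with some $U_i$ or end with some $U_i^*$. So $E$ is isotropic. By Step 1, the following holds on $Z^\perp$ for every $p$:
\begin{equation}\label{eq:B}
\limsup_N\|p(B)\|\le\|p(\s)\|,\qquad\big\|E\big(p(B)-\tau(p(\s))I\big)E\big\|\to0.
\end{equation}

\emph{Step 3: the remaining entries.} Let $C^\omega$ have $(x',x)$ entry $A^\omega(x,x')$ when $(x,x')$ is special, and zero otherwise. By (\ref{eq:special}), its columns do not depend on $\alpha$, so it vanishes on $Z^\perp$. It maps each basis vector $q^{-1/2}\sum_\alpha\delta_x$ of $Z$ to a unit vector. This vector is supported on $j_3'=(j_3+1)\bmod M$ and is constant in $j_4'$. On its support it is a multiple of a character of $(j_1',j_2',\alpha',\beta',v')$.

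The frequency of this character in $\alpha'$ is $\omega\eta^\iota\ne0$, where $\iota=L\lfloor j_3/M\rfloor+j_4$. Since
\[
\iota<Lq/M\le2^{2r+1}\le(q-1)/(2^r-1),
\]
different values of $\iota$ give different cosets $\eta^\iota\Omega^*$. The support and this frequency therefore determine $\omega$, $j_3$, and $j_4$. The other frequencies determine $j_1,j_2,\beta,v$. So all these vectors are orthonormal, and they lie in $EZ^\perp$. It follows that the matrices $C_i=\sum_\omega\hat f_i(\omega)C^\omega$ map $Z$ isometrically onto mutually orthogonal subspaces of $EZ^\perp$.

Two error terms remain. First, the entries given by (\ref{eq:fill}) form a direct sum of Hadamard matrices of order $2^hq^4$, each tensored with an $L\times L$ matrix of ones. After scaling, this part has norm $\sqrt{L/q}$.

Second, we must subtract the entries of $N_+^{-1/2}\psi(\omega\Phi_0)$ that were overwritten. Divide this matrix into blocks according to $(j_3,j_3')$. In each block, the part coming from $B^\omega$ has degree $L$ in the graph of Step 1, so its norm is at most $L/\sqrt{qL}$. Each block therefore has norm at most $2\sqrt{L/q}$. The special blocks occupy one position in each block row and at most $q/M$ in each block column. Together with their transposes, they have norm at most $4\sqrt{L/M}$.

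Both errors are $O(2^{-r})$. Since $\sum_\omega|\hat f_i(\omega)|\le2^{r/2}$, we conclude that
\begin{equation}\label{eq:A}
\|A_i-(B_i+C_i+C_i^\top)\|=O(2^{-r/2}).
\end{equation}

\emph{Step 4: norms and traces.} Take $b=L-1$, and let $E'$ be the projection onto the $N_+-N$ deleted indices. All of them have $j_4=L-1$. Thus $E'\le E$, and $\|E'C_i\|\le L^{-1/2}$ because the columns of $C_i$ are constant in $j_4'$.

Represent the algebra of bounded matrix sequences modulo null sequences faithfully on a Hilbert space. Let $z$ and $e$ be the classes of the projections onto $Z$ and $EZ^\perp$. Let $x_i,c_i,e'$ be the classes of $B_i,C_i,E'$. By (\ref{eq:B}) and Step 3, Lemma \ref{lem:attach} applies. With (\ref{eq:A}), it gives
\[
\limsup_N\big\|p\big(N^{-1/2}f_1(\T_N),\dots,N^{-1/2}f_d(\T_N)\big)\big\|\le\|p(\s)\|.
\]

For the traces, recall that $b(N)$ was arbitrary in (\ref{eq:B}). So on $Z^\perp$, the compressions of $p(B)-\tau(p(\s))I$ to the $L$ subspaces $\{j_4=b\}$ tend to zero in norm, uniformly in $b$. Since $\dim Z=N_+/q$, we get $\tr p(B)\to\tau(p(\s))$. Adding $C_i+C_i^\top$ and deleting indices are bounded perturbations of rank $o(N)$, and the error in (\ref{eq:A}) tends to zero in norm. None of these changes the limit of the traces.

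Finally, apply the convergence of traces to the powers of $p^*p$. Since $\tau$ is faithful, the lower limit of the norms is at least $\|p(\s)\|$.
\end{proof}

\begin{cor}
The following statements hold as $N\to\infty$.
\begin{enumerate}
\item Let $\mathbf S_i$ be the symmetric sign matrix given by the $i$-th bit of $\T_N$. Any fixed list of distinct nonempty entrywise products $\mathbf S_{i_1}\circ\cdots\circ\mathbf S_{i_k}$, with $i_1<\dots<i_k$, converges strongly to free semicircular variables after division by $\sqrt N$.
\item Let $f_1,\dots,f_d\in L^2[0,1]$ be real, orthonormal, and of mean zero. Read each entry of $\T_N$ as a dyadic interval of length $2^{-r}$, and replace it by the average of $f_i$ over that interval. After division by $\sqrt N$, the resulting matrices converge strongly to free semicircular variables.
\end{enumerate}
\end{cor}
\begin{proof}
For the first statement, apply Theorem \ref{thm:main} to characters of $GF(2)^r$. For the second, the averaged functions have mean zero and their Gram matrix tends to $I$. Orthonormalize them using its inverse square root, and apply the theorem.
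\end{proof}

In the second statement one may take the quantile function of any centered law of unit variance, such as the Gaussian law. The table is the same for every law.

\section{Size and Complexity}\label{sec:size}
The only choices in the construction are two primitive polynomials, the element $\eta$, and a basis of $\Omega$. Every choice works, and no spectrum is ever examined. If the first available choices are made, the Kolmogorov complexity of $\T_N$ given $N$ is $O(1)$.

The cost lies in the size. The cardinality $|Y_n|$ is a fivefold exponential in $n$, so $r(N)$ grows like the sixfold iterated logarithm of $N$. Even the first table is too large to store, and for this reason we report no numerical experiments. The theorem concerns traces and norms of fixed polynomials. It makes no claim about eigenvalue spacings or fluctuations.

\section{Conclusions}\label{sec:conc}
We have constructed deterministic symmetric sign matrices of every large size whose polynomials have the same limiting traces and operator norms as polynomials in independent Wigner matrices. Strong convergence to free semicircular variables persists under centered orthonormal entrywise functions of the family. It remains open whether a formula of this kind can converge at a rate useful for simulation, and whether the Golomb matrices of \cite{sxt} can be modified in a simple way to have the same property.

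\end{document}
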